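# Dynamic Rescaling as Dimension-Free Acceleration in Linear, Quadratic and Semidefinite Programming with Bounded Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear and convex quadratic programs having a primal-dual solution whose slacks and multipliers obey known componentwise bounds. The error of an approximation is its duality gap plus the $\ell_1$ violation of the primal and dual sign constraints, measured relative to these bounds.

We describe a multiplier method with one dynamically updated scaling parameter per constraint, in which each step solves one linear system. It reaches error $\varepsilon$ in $\mathcal O(\varepsilon^{-1/2}\ln\varepsilon^{-1})$ steps and uses only $\mathcal O(\ln\varepsilon^{-1})$ different matrices. The constants are absolute, and neither Slater's condition, uniqueness nor strict complementarity is required. The same bounds hold for semidefinite constraints when the solution obeys spectral bounds.

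For deterministic methods that see a linear program of unrestricted dimension only through such systems, we prove that $\Omega(\varepsilon^{-1/2})$ steps are necessary. If all constraints share one penalty parameter, $\Omega(\varepsilon^{-1})$ steps are necessary. As an application, maximum flow in a directed graph with $m$ arcs of unit capacity reduces to $\mathcal O(m^{1/3}\ln m)$ Laplacian systems, a rounding, and $\mathcal O(m^{1/3})$ augmenting paths.

## 1 Introduction

The classical method of multipliers has one penalty parameter and is a Quadratic Prox method for the dual problem [20]. P. Tseng and D. Bertsekas [22] proposed giving each constraint its own parameter and recomputing it from the current multiplier. Such dynamic scaling was developed further in [1], [2].

R. Polyak [18] showed that Nonlinear Rescaling (NR) with dynamic scaling is again a Quadratic Prox method, in a dual metric that changes at every step. He used this to recover the classical rate $o((ks)^{-1})$ under strict complementarity, where $k$ is the penalty parameter and $s$ counts unconstrained minimizations. He also proved quadratic convergence for Linear Programming (LP) problems with a unique dual solution.

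These estimates do not count the Newton systems inside each minimization, which are the cost reported in the experiments of [18]. This paper asks what dynamic scaling can gain, globally and in the worst case, when every linear system is counted.

Two kinds of bounds on the number of linear systems are known. The first kind grows with the size of the problem. Interior point methods need about $\sqrt q\,\ln\varepsilon^{-1}$ systems for $q$ constraints [17], [19]. In LP one can replace $q$ by the rank, up to logarithms [12]. Reweighted least squares methods for flows and regression have bounds of the form $q^{1/3}\,\mathrm{poly}(\varepsilon^{-1},\ln q)$ [5], [6].

The second kind has no explicit dependence on the dimension but is of order $\varepsilon^{-1}$. This is the case for the alternating direction method (ADMM) [8]. Combining ADMM with a decreasing logarithmic barrier gives order $\varepsilon^{-1}\ln\varepsilon^{-1}$ [13].

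Our first contribution is a method that needs $\mathcal O(\varepsilon^{-1/2}\ln\varepsilon^{-1})$ systems, with an absolute constant. It applies to every linear or convex quadratic program for which componentwise bounds on some optimal slacks and multipliers are known, and $\varepsilon$ is an $\ell_1$ error relative to these bounds. We know of no earlier dimension-free bound for this class with an exponent below one. Up to logarithms, it improves on both $\varepsilon^{-1}$ and $\sqrt q$ throughout the range $q^{-1}\ll\varepsilon\ll1$. The result extends to semidefinite programming.

The second contribution consists of two lower bounds for deterministic methods that access an LP only through weighted linear systems. The exponent $1/2$ cannot be improved in a dimension-free bound. With one common penalty parameter, however it is adapted, the exponent $1$ cannot be improved. In this model, therefore, a vector of scaling parameters gives a quadratic speedup up to a logarithm, and no more.

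The third contribution concerns maximum flow in directed graphs with $m$ arcs of unit capacity. A. Mądry [15] reduced this problem to $\tilde{\mathcal O}(m^{3/7})$ Laplacian systems and augmentations. The exponent $1/3$ was reached in [10] by replacing the linear systems with nonlinear $\ell_2$–$\ell_p$ flow problems. We reach it with Laplacian systems, as a special case of the general theorem. For approximate flows in undirected graphs, accelerated gradient steps with Laplacian systems were used in [11]. Our result counts systems and is not a running time record, since almost linear time is attained by other means [4].

The method is not the NR iteration of [18]. It keeps the Quadratic Prox in a dynamically rescaled space, but moves the nonlinearity from the Lagrangian to the multiplier update. Also, large multipliers now raise the scaling parameters instead of lowering them.

Several ingredients are known. For fixed scaling the iteration is a Peaceman–Rachford contraction [14], built from the Chen–Harker–Kanzow–Smale (CHKS) function [3], [9]. The effect of a fixed metric on such contractions is studied in [7]. Constraint-dependent ADMM penalties are used in practice [21], including multiplicative updates [23]. What is new is the scaling rule and the proof that it shrinks the distance to the solution.

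Section 2 fixes the problem and the error measure. Section 3 describes the method, and Section 4 proves its rate. The lower bounds are in Section 5. Section 6 treats semidefinite constraints, Section 7 gives two applications, and Section 8 lists open questions.

## 2 The Problem and the Basic Assumption

Let $X\subset\mathbb R^n$ be an affine subspace, let $f$ be a linear or convex quadratic function, and let $c=(c_1,\dots,c_q)$ be affine. We consider

$$(\mathcal P)\qquad f^*=\min\{f(x)\mid x\in X,\ c_i(x)\ge0,\ i=1,\dots,q\}.$$

Arithmetic is exact throughout. We make one assumption.

**A:** Positive numbers $R_i,\Lambda_i$ are known such that some Karush–Kuhn–Tucker pair $(x^*,\lambda^*)$ satisfies $c_i(x^*)\le R_i$ and $\lambda_i^*\le\Lambda_i$ for all $i$.

Let $V=\sum_iR_i\Lambda_i$ and $\pi_i=R_i\Lambda_i/V$. We replace $f$, $c_i$, $\lambda_i$ by $f/V$, $c_i/R_i$, $\lambda_i/\Lambda_i$ and keep the notation. Operations on vectors are componentwise, $z^-=\max\{-z,0\}$, and $\langle z\rangle=\sum_i\pi_iz_i$. The Lagrangian becomes

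$$L(x,\lambda)=f(x)-\langle\lambda c(x)\rangle .$$

We work with pairs $p=(\lambda,c)\in\mathbb R^q\times\mathbb R^q$ and the symmetric bilinear form

$$[p,p']=\langle\lambda c'+\lambda'c\rangle .$$

It is nonnegative when $p,p'\ge0$. The pair with all components equal to one is denoted by $\mathbf 1$. For $p^*=(\lambda^*,c(x^*))$, Assumption A now reads

$$0\le p^*\le\mathbf 1,\qquad[p^*,p^*]=0. \tag{2.1}$$

We call $(\lambda,c)$ *stationary* if $c=c(x)$ for some $x$ that minimizes $L(\cdot,\lambda)$ on $X$. No sign conditions are imposed. The set $\mathcal M$ of stationary pairs contains $p^*$. Adding the inequalities $L(x,\lambda)\le L(x',\lambda)$ and $L(x',\lambda')\le L(x,\lambda')$ shows that $\mathcal M$ is monotone:

$$[p-p',p-p']\ge0,\qquad p,p'\in\mathcal M. \tag{2.2}$$

The error of a stationary pair is

$$\nu(p)=|\langle\lambda c\rangle|+\langle c^-\rangle+\langle\lambda^-\rangle . \tag{2.3}$$

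In the original units it equals $V^{-1}\big(|\sum\lambda_ic_i|+\sum\Lambda_ic_i^-+\sum R_i\lambda_i^-\big)$. It also controls the objective function. Indeed, $L(x,\lambda^*)\ge f^*$ and $L(x,\lambda)\le L(x^*,\lambda)$ give

$$-\langle c^-\rangle\le f(x)-f^*\le\langle\lambda c\rangle+\langle\lambda^-\rangle . \tag{2.4}$$

We shall use the formula

$$\langle c^-\rangle+\langle\lambda^-\rangle=\max\{-[r,p]\mid 0\le r\le\mathbf 1\}. \tag{2.5}$$

## 3 Dynamic Rescaling – Quadratic Prox

For a scaling vector $k\in\mathbb R^q_{++}$ and $y\in\mathbb R^q$ let

$$\mathcal L(x,y,k)=f(x)-\langle yc(x)\rangle+\tfrac12\langle kc(x)^2\rangle .$$

Since $f(x)\ge f^*+\langle\lambda^*c(x)\rangle$ on $X$, this convex quadratic function is bounded below on $X$ and attains its minimum. Finding a minimizer means solving a linear system whose matrix depends on $k$ but not on $y$.

The Rescaled Quadratic Prox (RQP) method runs in stages $s=0,1,\dots$, starting from $k^0=(1,\dots,1)$. Let

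$$\theta_s=2^{-s},\qquad\mu_s=(16\theta_s)^2,\qquad N_s=(s+1)2^{s+1}.$$

Stage $s$ sets $y=0$ and performs the following step $N_s$ times, with $k=k^s$, $\theta=\theta_s$, $\mu=\mu_s$:

$$x\in\operatorname{Argmin}\{\mathcal L(x,y,k)\mid x\in X\},\qquad c=c(x),\qquad\lambda=y-kc, \tag{3.1}$$

$$z=\frac{\lambda-kc}{1+\theta},\qquad u=\tfrac12\Big(z+\sqrt{z^2+4k\mu}\Big),\qquad v=\frac\mu u, \tag{3.2}$$

$$y:=(1-\theta)(u+kv). \tag{3.3}$$

Let $p^s=(\lambda,c)$ and $w^s=(u^s,v^s)$ be the pairs computed in the last step. The stage ends with the scaling update

$$k_i^{s+1}=\begin{cases}4k_i^s,&u_i^s\ge16\theta_sk_i^s,\\ k_i^s/4,&\text{otherwise.}\end{cases} \tag{3.4}$$

The optimality condition in (3.1) says that $(\lambda,c)\in\mathcal M$. Equivalently, $\lambda$ maximizes $d(\lambda)-\frac12|\lambda-y|_k^2$ on $\mathbb R^q$, where $d(\lambda)=\inf_XL(\cdot,\lambda)$ and $|y|_k^2=\langle y^2/k\rangle$. So (3.1) is a Quadratic Prox step in a rescaled dual space. The CHKS formula (3.2) gives the positive solution of $u-kv=z$, $uv=\mu$.

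The reason for (3.4) is as follows. Suppose that a positive pair $(u,v)$ with $uv=\mu$ were stationary. Then (2.2) would give $\langle uc^*+v\lambda^*\rangle\le\mu$, where $c^*=c(x^*)$. For $k=u/\sqrt\mu=\sqrt\mu/v$, the bounds (2.1) would imply

$$\langle k(c^*)^2+(\lambda^*)^2/k\rangle\le\langle kc^*+\lambda^*/k\rangle\le\sqrt\mu .$$

In this metric the squared distance from the origin to the solution is $\sqrt\mu$ instead of order one. A method with error $(\text{distance})^2/N$ then needs only $\mu^{-1/2}$ steps to reach accuracy $\mu$. Rule (3.4) moves $k$ toward $u/\sqrt\mu$ by a bounded factor, which keeps the metrics of different stages comparable.

To make this precise, define

$$J_sp=(k^sc,\ \lambda/k^s),\qquad(p,p')_s=[J_sp,p']=\langle\lambda\lambda'/k^s+k^scc'\rangle,\qquad\|p\|_s^2=(p,p)_s .$$

The map $J_s$ preserves nonnegativity, is symmetric for $[\cdot,\cdot]$, and is its own inverse. Hence

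$$\|J_sp\|_s=\|p\|_s,\qquad[J_sp,J_sp]=[p,p],\qquad|[p,p']|\le\|p\|_s\|p'\|_s . \tag{3.5}$$

For $k=k^s$ we also have

$$|\lambda\pm kc|_k^2=\|p\|_s^2\pm[p,p]. \tag{3.6}$$

**Theorem 3.1** *Under Assumption A, for every stage $s$ there is a positive pair $\bar w^s=(\bar u,\bar v)$ with $\bar u\bar v=\mu_s$ such that*

$$\bar p^s:=\bar w^s-\theta_sJ_s\bar w^s\in\mathcal M, \tag{3.7}$$

$$\max\{\|p^s-\bar p^s\|_s,\ \|w^s-\bar w^s\|_s\}\le\tfrac13\theta_s^3\|\bar w^s\|_s . \tag{3.8}$$

**Proof.** Apply (3.1)–(3.3) to two vectors $y$, and let $\Delta$ denote the differences of the results. We have $\Delta y=\Delta\lambda+k\Delta c$. By (2.2) and (3.6),

$$(1+\theta)|\Delta z|_k=|\Delta\lambda-k\Delta c|_k\le\|\Delta p\|_s\le|\Delta y|_k . \tag{3.9}$$

In particular, $p$ is determined by $y$. Since $\mu/u$ decreases in $u$, we have $[\Delta w,\Delta w]\le0$. Using $\Delta z=\Delta u-k\Delta v$ and (3.6), we get

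$$|\Delta u+k\Delta v|_k\le\|\Delta w\|_s\le|\Delta z|_k . \tag{3.10}$$

Thus one step is a contraction in $y$, with factor $(1-\theta)/(1+\theta)\le e^{-2\theta}$. At its fixed point $\bar y$,

$$\bar\lambda+k\bar c=(1-\theta)(\bar u+k\bar v),\qquad\bar\lambda-k\bar c=(1+\theta)(\bar u-k\bar v).$$

Therefore $\bar\lambda=\bar u-\theta k\bar v$ and $\bar c=\bar v-\theta\bar u/k$, which is (3.7).

By (3.5) and (3.6), $|\bar y|_k\le\sqrt2\|\bar w^s\|_s$. The stage starts from $y=0$, and $2\theta_s(N_s-1)\ge4s+2$. So the vector $y$ that enters the last step satisfies

$$|y-\bar y|_k\le\sqrt2\,e^{-4s-2}\|\bar w^s\|_s\le\tfrac13\theta_s^3\|\bar w^s\|_s .$$

Now (3.8) follows from (3.9) and (3.10). ∎

We record the scaling vector as a pair, $\kappa^s=J_s\mathbf 1=(k^s,1/k^s)$.

**Proposition 3.2** *Under Assumption A, for all stages $l,s$ and all pairs $p$,*

1. $\kappa^{s+1}\le\frac14(\kappa^s+\theta_s^{-1}w^s)$;
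2. $\|p\|_l\le2^{|s-l|}\|p\|_s$;
3. $\|p^*\|_s^2\le[\kappa^s,p^*]$.

**Proof.** 1) In the first case of (3.4), $k_i^{s+1}\le u_i^s/(4\theta_s)$ and $1/k_i^{s+1}=1/(4k_i^s)$. In the second case $k_i^{s+1}=k_i^s/4$. Moreover, $v_i^s=\mu_s/u_i^s>16\theta_s/k_i^s$, so $1/k_i^{s+1}<v_i^s/(4\theta_s)$.

2) In one stage each scaling parameter changes by a factor of four.

3) Since $J_sp^*\ge0$ and $p^*\le\mathbf 1$, we have $[J_sp^*,p^*]\le[J_sp^*,\mathbf 1]=[\kappa^s,p^*]$. ∎

## 4 Rate of Convergence of the RQP Method

The proof has three parts. Comparing each stage with the solution shows that the rescaled distance shrinks. Comparing each stage with all earlier ones bounds the violation of the sign constraints. The third part accounts for the finite length of the stages.

**Theorem 4.1** *If Assumption A holds, then for every $s\ge0$*

1. $\|p^*\|_s\le32\sqrt{\theta_s}$ *and* $\|\bar w^s\|_s\le44\sqrt{\theta_s}$;
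2. $[\kappa^s,\bar w^s]\le12200\,\theta_s$;
3. $\nu(p^s)\le4^{7-s}$.

*Consequently, for $0<\varepsilon\le1/2$ the RQP method finds a stationary pair with $\nu\le\varepsilon$ by solving $\mathcal O(\varepsilon^{-1/2}\ln\varepsilon^{-1})$ linear systems with $\mathcal O(\ln\varepsilon^{-1})$ different matrices. The constants are absolute.*

**Proof.** We omit the index $s$ when only one stage is involved.

1) From (3.5), (3.7) and $[\bar w,\bar w]=2\mu$ we obtain

$$\tfrac12[\bar p,\bar p]=(1+\theta^2)\mu-\theta\|\bar w\|^2 . \tag{4.1}$$

By (2.1) and (2.2), $[\bar p,p^*]\le\frac12[\bar p,\bar p]$. Also $[\bar p,p^*]=[\bar w,p^*]-\theta(\bar w,p^*)_s$. Hence

$$0\le[\bar w,p^*]\le2\mu-\theta\|\bar w\|^2+\theta\|\bar w\|\,\|p^*\| . \tag{4.2}$$

Together with (3.8), this gives

$$[w,p^*]\le2\mu-\theta\|\bar w\|^2+\tfrac43\theta\|\bar w\|\,\|p^*\|\le512\theta^2+\tfrac12\theta\|p^*\|^2 .$$

Let $\gamma_s=[\kappa^s,p^*]$. Parts 1 and 3 of Proposition 3.2 yield

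$$\gamma_{s+1}\le\tfrac14\big(\gamma_s+512\theta_s+\tfrac12\gamma_s\big)=\tfrac38\gamma_s+128\theta_s .$$

Since $\gamma_0\le2$ and $\theta_{s+1}=\theta_s/2$, induction gives $\gamma_s\le1024\theta_s$. Therefore $\|p^*\|_s\le32\sqrt{\theta_s}$. Now (4.2) implies $\|\bar w\|^2\le512\theta+32\sqrt\theta\,\|\bar w\|$, and so $\|\bar w\|\le44\sqrt\theta$.

2) Let $l<s$. By (2.2) and (4.1),

$$[\bar p^l,\bar p^s]\le\tfrac12[\bar p^l,\bar p^l]+\tfrac12[\bar p^s,\bar p^s]\le2\mu_l+2\mu_s\le640\theta_l^2 .$$

We write

$$[w^l,\bar w^s]=[\bar p^l,\bar p^s]+[w^l-\bar p^l,\bar w^s]+[\bar p^l,\bar w^s-\bar p^s].$$

Theorem 3.1 and $\theta_s\le\theta_l/2$ give

$$\|w^l-\bar p^l\|_l\le\tfrac43\theta_l\|\bar w^l\|_l,\qquad\|\bar p^l\|_l\le2\|\bar w^l\|_l,\qquad\|\bar w^s-\bar p^s\|_s\le\tfrac12\theta_l\|\bar w^s\|_s .$$

By (3.5) and part 2 of Proposition 3.2, $|[p,p']|\le2^{s-l}\|p\|_l\|p'\|_s$ for any two pairs. Using statement 1 we obtain

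$$[w^l,\bar w^s]\le640\theta_l^2+2^{s-l}\cdot\tfrac73\theta_l\cdot44^2\sqrt{\theta_l\theta_s}\le5000\,\theta_l^2\,2^{(s-l)/2}. \tag{4.3}$$

Iterating part 1 of Proposition 3.2 gives

$$\kappa^s\le4^{-s}\mathbf 1+\sum_{l<s}4^{l-s}\theta_l^{-1}w^l .$$

We pair this inequality with $\bar w^s\ge0$. Since $\|\mathbf 1\|_0=\sqrt2$, the first term contributes at most $4^{-s}\cdot2^s\sqrt2\cdot44\sqrt{\theta_s}\le63\theta_s$. For the other terms we use (4.3) and $\theta_l=2^{s-l}\theta_s$. The result is

$$[\kappa^s,\bar w^s]\le63\theta_s+5000\,\theta_s\sum_{j\ge1}2^{-j/2}\le12200\,\theta_s .$$

3) Let $p^s=(\lambda,c)$ and $\delta=p^s-\bar p$. If $0\le r\le\mathbf 1$, then $\|r\|_s\le\sqrt2/\theta$. By (3.7), (3.8) and statements 1 and 2,

$$-[r,p^s]=-[r,\bar w]+\theta[r,J\bar w]-[r,\delta]\le\theta[\kappa,\bar w]+\|r\|\,\|\delta\|\le12221\,\theta^2 .$$

By (2.5), this bounds $\langle c^-\rangle+\langle\lambda^-\rangle$. Next, (4.1) gives $\frac12|[\bar p,\bar p]|\le\max\{2\mu,\theta\|\bar w\|^2\}\le1936\theta^2$. Hence

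$$|\langle\lambda c\rangle|\le\tfrac12|[\bar p,\bar p]|+\|\bar p\|\,\|\delta\|+\tfrac12\|\delta\|^2\le1936\big(1+\tfrac23+\tfrac1{18}\big)\theta^2\le3335\,\theta^2 .$$

The sum of the two bounds is less than $4^7\theta_s^2=4^{7-s}$.

Finally, stages $0,\dots,s$ contain $s2^{s+2}+2$ steps and use $s+1$ matrices. It remains to take $s=7+\lceil\log_4\varepsilon^{-1}\rceil$. ∎

**Remark 4.1.** The bounds need to be known only up to a common factor. Suppose that $0\le p^*\le\rho\mathbf 1$ with an unknown $\rho\ge1$. For $t=1,2,4,\dots$, run the method with the bounds multiplied by $t$ and with accuracy $\varepsilon/t^2$. Stop when the error (2.3), computed with the initial bounds, is at most $\varepsilon$. This happens at the latest when $t\ge\rho$, after $\mathcal O(\rho\,\varepsilon^{-1/2}\ln(\rho/\varepsilon))$ systems in total.

**Remark 4.2.** The proofs use only (2.1), (2.2), the inclusion $p^*\in\mathcal M$, and the solvability of $\lambda+kc=y$ in $\mathcal M$. So Theorem 4.1 also holds for monotone linear complementarity problems with a solution satisfying (2.1). It holds for a differentiable convex $f$ whenever the minima in (3.1) are attained, but a step is then a nonlinear minimization.

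## 5 Lower Bounds

We regard (3.1) as an oracle. A *query* is a pair $(y,k)\in\mathbb R^q\times\mathbb R^q_{++}$, and the *answer* is $(x,\lambda,c)$. A deterministic method knows the dimensions and the bounds in Assumption A. It chooses each query as an arbitrary function of the earlier answers and has no other access to the data. We call the method *scalar* if in each query all components of $k$ are equal.

This model contains the usual linear algebra of LP methods.

- A Newton step at $\hat x$ for $f+\sum\pi_i\phi_i(c_i)$, with $\phi_i''>0$, is the query $k_i=\phi_i''$, $y_i=k_ic_i(\hat x)-\phi_i'$. This covers NR and barrier methods.
- A primal-dual Newton step intersects $\mathcal M$ with a linearization of $\lambda c=\mu$, which is again one query.
- ADMM for the splitting "$c(x)$ equals a nonnegative slack vector", with any sequence of scalar penalties, is a scalar method.

If a method outputs a stationary pair $(\lambda,c)$, then the extra query $y=\lambda+c$, $k=(1,\dots,1)$ returns that pair. So it suffices to bound the error of the answers.

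**Theorem 5.1** *Let $N\ge1$ and $n=N+1$. Consider problems with $f\equiv0$, $X=\mathbb R^n$ and $\pi_i=1/q$ that satisfy (2.1).*

1. *For every deterministic method there is such a problem with $q=48n^3$ on which each of the first $N$ answers has $\langle c^-\rangle\ge(216n^2)^{-1}$.*
2. *For every deterministic scalar method there is such a problem with $q=12n^2$ on which each of the first $N$ answers has $\langle c^-\rangle\ge(32n)^{-1}$.*

**Proof.** We use a resisting oracle in the manner of [16]. The constraints will be

$$4c(x)=b+\sum_{j=1}^n(x_{j-1}h_j+x_jg_j)=a_0+\sum_{j=1}^nx_ja_j,\qquad x_0:=1, \tag{5.1}$$

where $b,g_j,h_j\in\mathbb R^q$, $a_0=b+h_1$, $a_j=g_j+h_{j+1}$ and $h_{n+1}=0$.

The vectors $b,g_1,h_1$ are fixed in advance. After query $(y^j,k^j)$, $1\le j\le N$, we choose $g_{j+1}$ and $h_{j+1}$ so that

$$g_{j+1}\perp y^j,\ k^ja_0,\dots,k^ja_{j-1},\ k^jg_j,\ \lambda^1,\dots,\lambda^{j-1}, \tag{5.2}$$

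$$h_{j+1}\perp k^jg_{j+1},\ \lambda^1,\dots,\lambda^{j-1}. \tag{5.3}$$

We answer with a minimizer $x^j$ of $\mathcal L(\cdot,y^j,k^j)$ subject to $x_{j+1}=\dots=x_n=0$, and with $\lambda^j=y^j-k^jc(x^j)$. This involves only vectors already chosen.

These answers are correct for the completed problem. Indeed, $\lambda^j\perp a_1,\dots,a_j$ by optimality. By (5.2) and the first condition in (5.3), $\lambda^j\perp g_{j+1}$. The later choices make $g_l$ and $h_l$ orthogonal to $\lambda^j$ for all $l\ge j+2$. Thus $\lambda^j\perp a_1,\dots,a_n$, and $x^j$ minimizes $\mathcal L(\cdot,y^j,k^j)$ on $\mathbb R^n$.

Every answer has $x_n=0$. We shall choose the vectors so that all such points have a large violation, while $x^*=(1,\dots,1)$ satisfies $0\le c_i(x^*)\le1$. Then (2.1) holds with $\lambda^*=0$.

We use the following fact. If a box containing the origin is intersected with $m$ homogeneous linear equations, then at a vertex of the intersection at most $m$ coordinates lie strictly between their bounds.

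1) Let $\rho=1/(4n^2)$, so that $\rho q=12n$. Let all components of $b$ equal $n\rho$. Denote by $F_j$ the set of indices at which all of $g_1,\dots,g_{j-1}$ equal $-\rho$.

Consider the vectors that vanish outside $F_j$, have components in $[-\rho,1]$, have zero sum, and satisfy the conditions (5.2) on $g_j$ if $j>1$. Let $g_j$ be a vertex of this polytope, and let $B_j$ be the set where $g_j=1$. There are at most $2n$ equations, so summing $g_j+\rho$ over $F_j$ gives

$$(1+\rho)|B_j|\le\rho|F_j|\le(1+\rho)(|B_j|+2n).$$

The left inequality gives $|F_j\setminus F_{j+1}|\le14n$. Hence $|F_j|\ge q-14n^2\ge3q/4$, and the right inequality gives $|B_j|\ge6n$.

Next consider the vectors that vanish outside $B_j$, have components in $[-1,1]$, have zero sum, and satisfy the conditions (5.3) on $h_j$ if $j>1$. Let $h_j$ be a vertex. There are at most $n$ equations. So at least $5n$ components equal $\pm1$, and the numbers of the two signs differ by at most $n$. Each sign therefore occurs at least $2n$ times.

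At every index, each vector $g_j+h_j$ is between $-\rho$ and $2$, and at most one of them is positive. Hence $0\le4c_i(x^*)\le2+n\rho<4$.

Now let $x_n=0$. At an index of $B_j$ where $h_j=\pm1$, we have

$$4c_i(x)=t_j+x_j\pm x_{j-1},\qquad t_j=n\rho-\rho\sum_{l=1}^{j-1}x_l .$$

Put

$$E_j=(t_j+x_j-x_{j-1})^-+(t_j+x_j+x_{j-1})^-,\qquad E=\sum_{j=1}^nE_j,\qquad t=n\rho+\rho\sum_{l=1}^nx_l^- .$$

Since $t_j\le t$ and $t\ge0$,

$$x_j^-\le t+E_j/2,\qquad x_{j-1}-x_j\le t+E_j .$$

Summing the first inequalities gives $t\le n\rho+n\rho t+\rho E/2$. As $n\rho\le1/8$, it follows that $t\le2n\rho+\rho E$. Summing the second inequalities gives $1\le nt+E\le\frac12+\frac98E$. Thus $E\ge4/9$, and

$$\langle c(x)^-\rangle\ge\frac{2nE}{4q}\ge\frac1{216n^2}.$$

2) Split the indices into two halves, and each half into $n$ blocks of size $6n$. Let $b$ equal $0$ on the first half and $2$ on the second. Take

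$$g_j=(\xi_j,\xi_j),\qquad h_j=(-\xi_j,\xi_j),$$

where $\xi_j$ is supported on block $j$, has components in $[-1,1]$ and has zero sum.

For a scalar query the first condition in (5.3) holds automatically. The other conditions, including the zero sum, are at most $3n$ homogeneous linear equations on $\xi_j$. We take a vertex, so at least $3n$ components equal $\pm1$. The positive and negative parts of $\xi_j$ then each have sum at least $3n/2$.

At $x^*$ the vector $4c$ vanishes on the first half and lies between $0$ and $4$ on the second. For any $x$, its first half is $\sum_j(x_j-x_{j-1})\xi_j$. If $x_n=0$, then

$$\langle c(x)^-\rangle\ge\frac{3n/2}{4q}\sum_{j=1}^n|x_j-x_{j-1}|\ge\frac1{32n}. \qquad ∎$$

The RQP method belongs to this oracle model. So, for deterministic methods and unrestricted dimension, the number of systems needed to solve an LP under Assumption A to error $\varepsilon$ lies between $\Omega(\varepsilon^{-1/2})$ and $\mathcal O(\varepsilon^{-1/2}\ln\varepsilon^{-1})$.

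## 6 The RQP Method for Semidefinite Programming

Let $c$ now be an affine map into the symmetric $q\times q$ matrices, and let the constraint be $c(x)\succeq0$. We put $\langle Z\rangle=q^{-1}\operatorname{tr}Z$ and $\mathbf 1=(I,I)$. Inequalities refer to the semidefinite order, and $Z^-$ is defined through the eigenvalues. The definitions of $L$, $[\cdot,\cdot]$, $\mathcal M$ and $\nu$ are unchanged.

We assume that some Karush–Kuhn–Tucker pair satisfies

$$0\preceq c(x^*)\preceq I,\qquad0\preceq\lambda^*\preceq I. \tag{6.1}$$

If bounds $R$ and $\Lambda$ on the two spectral norms are known, (6.1) is obtained by scaling as in Section 2, with $V=qR\Lambda$.

The scaling vector becomes a matrix $K\succ0$, with $K^0=I$. Multiplication and division by $k$ are replaced by the operator $\mathcal KZ=K^{1/2}ZK^{1/2}$ and its inverse. In particular, the quadratic term of $\mathcal L$ is $\frac12\langle c\,\mathcal Kc\rangle$, and

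$$Jp=(\mathcal Kc,\mathcal K^{-1}\lambda),\qquad|y|_K^2=\langle y\,\mathcal K^{-1}y\rangle,\qquad\kappa=(K,K^{-1}).$$

In (3.2) we take

$$\tilde z=K^{-1/4}zK^{-1/4},\qquad u=\tfrac12K^{1/4}\big(\tilde z+(\tilde z^2+4\mu I)^{1/2}\big)K^{1/4},\qquad v=\mu u^{-1}.$$

Then $u,v\succ0$ and $u-\mathcal Kv=z$. Let $\chi(t)=4$ for $t\ge1$ and $\chi(t)=1/4$ for $t<1$. Rule (3.4) becomes

$$K^+=K^{1/2}\chi(D)K^{1/2},\qquad D=(16\theta)^{-1}K^{-1/2}uK^{-1/2}. \tag{6.2}$$

**Theorem 6.1** *Under (6.1), all statements of Theorem 4.1 hold for the matrix RQP method, with the same constants. Each step requires one linear system and a bounded number of matrix products and eigenvalue decompositions.*

**Proof.** The trace of a product of two positive semidefinite matrices is nonnegative. The operators $\mathcal K$ and $\mathcal K^{-1}$ are self-adjoint and positive definite, and they preserve the semidefinite cone. Also, $\langle Z^-\rangle=\max\{-\langle YZ\rangle\mid0\preceq Y\preceq I\}$. Therefore (2.2), (2.4), (2.5), (3.5), (3.6) and part 3 of Proposition 3.2 remain valid, and $\|r\|_0\le\sqrt2$ for $0\le r\le\mathbf 1$. Three further facts were proved componentwise, and we check them now.

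First, Theorem 3.1 uses $[\Delta w,\Delta w]\le0$. For $u,u'\succ0$ and $G=u^{-1/2}u'u^{-1/2}$,

$$\operatorname{tr}(u-u')(u^{-1}-u'^{-1})=\operatorname{tr}(2I-G-G^{-1})\le0 .$$

Second, $\chi(t)\le\frac14+4t$ and $1/\chi(t)\le\frac14+4/t$ for $t>0$. We apply these inequalities to $D$, and multiply on both sides by $K^{1/2}$ and $K^{-1/2}$ respectively. This gives

$$K^+\preceq\tfrac14(K+\theta^{-1}u),\qquad(K^+)^{-1}\preceq\tfrac14K^{-1}+64\theta u^{-1}=\tfrac14(K^{-1}+\theta^{-1}v),$$

which is part 1 of Proposition 3.2.

Third, $K/4\preceq K^+\preceq4K$. The square root preserves the semidefinite order and inversion reverses it, so

$$\tfrac12K^{\pm1/2}\preceq(K^+)^{\pm1/2}\preceq2K^{\pm1/2}.$$

For $0\preceq A\preceq B$ and symmetric $Z$ we have $\operatorname{tr}(AZAZ)\le\operatorname{tr}(BZAZ)\le\operatorname{tr}(BZBZ)$. Hence the squared norms of consecutive stages differ by a factor of at most four, which is part 2 of Proposition 3.2.

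The proofs of Theorems 3.1 and 4.1 use nothing else. ∎

## 7 Two Applications

In both problems below the bounds on the multipliers are automatic.

**Corollary 7.1** *Let $r_1,\dots,r_m$ be affine functions. Suppose that some minimizer of $m^{-1}\sum_i|r_i(x)|$ has all $|r_i|\le R$, with $R$ known. For $0<\eta\le R$, the minimum can be approximated within $\eta$ by solving $\mathcal O\big(\sqrt{R/\eta}\,\ln(4R/\eta)\big)$ weighted least squares problems.*

**Proof.** Minimize $m^{-1}\sum t_i$ subject to $t_i\pm r_i(x)\ge0$. At the given minimizer the slacks are at most $2R$. The two multipliers with index $i$ sum to $1/m$. So Assumption A holds with $V=4R$.

The difference $|r_i|-t_i$ is at most the total violation of the two constraints with index $i$. By (2.4), the mean absolute residual therefore exceeds its minimum by at most $V\nu$. Eliminating $t$ turns (3.1) into a weighted least squares problem. We apply Theorem 4.1 with $\varepsilon=\eta/(4R)$. ∎

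**Corollary 7.2** *Consider a directed graph with positive integer capacities of total sum $W\ge2$. A maximum flow can be found by $\mathcal O(W^{1/3}\ln W)$ Laplacian systems with $\mathcal O(\ln W)$ different matrices, followed by one path decomposition, one rounding of a fractional flow, and at most $4W^{1/3}$ augmentations.*

**Proof.** Let $X$ be the set of arc vectors that conserve flow at all nodes other than the source and the sink. Let $f$ be minus the flow value, and let $F^*$ be the maximum value. The constraints are the lower and upper bounds on the arcs, and each feasible slack is at most the capacity of its arc.

Fix a minimum cut. Give multiplier $1$ to the upper bounds of its forward arcs and to the lower bounds of its backward arcs, and multiplier $0$ to all other constraints. Then $L(\cdot,\lambda^*)\equiv-F^*$ on $X$ in the original units, so these multipliers are optimal. Thus Assumption A holds with $\Lambda_i=1$ and $V=2W$.

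Step (3.1) minimizes a separable, strictly convex quadratic function under flow conservation. This is a Laplacian system with prescribed potentials at the source and the sink.

Let $\eta=W^{1/3}$ and $\varepsilon=\eta/V$. By Theorem 4.1 and (2.4), we obtain $x\in X$ with value at least $F^*-\eta$ and total bound violation at most $\eta$. Truncate $x$ to the bounds. The net outflow of the source is then at least $F^*-2\eta$, and the total absolute imbalance at the inner nodes is at most $2\eta$.

Decompose the truncated vector into paths and cycles, and keep the paths from the source to the sink. They form a feasible flow of value at least $F^*-4\eta$. Standard cancellation of fractional paths and cycles makes it integral without lowering its value. Each augmentation then adds at least one unit. ∎

## 8 Concluding Remarks

In [18] the changing metric is a way to show that NR behaves like the classical Quadratic Prox method. Theorems 4.1 and 5.1 show that the metric can itself be the source of a faster rate. Under Assumption A, logarithmically many rescalings reduce the number of linear systems to order $\varepsilon^{-1/2}\ln\varepsilon^{-1}$. No deterministic method with a single penalty parameter can do this in the same oracle model.

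The result concerns moderate accuracy, measured in an averaged norm. For $\varepsilon$ below $1/q$ the interior point bounds are better, and a small $\nu$ does not make every single violation small. The constants were chosen to keep the proofs short, and the method has not been tested numerically.

Several questions remain open. We do not know whether the logarithm in Theorem 4.1 can be removed, or whether Theorem 5.1 extends to randomized methods. The componentwise bounds enter the rate only through part 3 of Proposition 3.2 and the initial value $\gamma_0$. This suggests looking for the optimal exponent when only moments of the solution are bounded. Finally, it would be useful to have one scaling rule that combines the present global bound with the local quadratic convergence for LP proved in [18].
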